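\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An elementary consistency proof for information criteria over a continuum of loss-based models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Information criteria (IC) select a model by adding a penalty to its minimum empirical risk. Zhang and Nguyen showed that the criteria known as PanIC are consistent when the candidate models form a nested family indexed by an interval. Their proof uses a uniform law of large numbers and the limit distribution of the minimum empirical risk, which rests on a functional central limit theorem. We prove the same theorem, under the same assumptions, from first principles. The main step is a comparison of two parameter values, which shows that an expected maximum cannot decrease when a centered Lipschitz summand is replaced by a suitable random linear one. The proof uses no limit theorem, covering argument, concentration inequality, or symmetrization.

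\medskip
\noindent\textbf{Keywords}: Information criteria; model selection; empirical risk minimization; contraction inequalities; asymptotic theory

\section{Introduction}
A rule for choosing among statistical models must weigh fit against complexity. Since the work of \cite{akaike} and \cite{schwarz}, a standard approach has been to minimize a penalized measure of fit. Such a rule is consistent if it converges to the simplest model of least expected risk. For general losses, consistency conditions were given by \cite{sinwhite}. The PanIC framework of \cite{nguyen} replaces their smoothness and uniqueness requirements by a Lipschitz condition, for finitely many candidates. The main theorem of \citet[Thm.~1]{zhangnguyen} extends this to a continuum of nested models, such as the constraint sets of Lasso, Ridge, and Elastic-net regression.

The difficult part of that theorem is to exclude overfitting. Differences of penalties may dominate $n^{-1/2}$ by an arbitrarily slowly growing factor, so the minimum empirical risk must be controlled at the rate $n^{-1/2}$, without losing even a logarithm. Both \cite{nguyen} and \cite{zhangnguyen} obtain this control from the limit distribution in \citet[Thm.~5.7]{shapiro}. That result combines the central limit theorem for random Lipschitz functions \citep{jainmarcus}, the directional differentiability of the minimum, and the functional delta method. \cite{westerhout} extend this distributional approach to dependent data and less regular losses. The proof of \cite{zhangnguyen}, which is the only one that we know for a continuum of models, also invokes a uniform strong law of large numbers and the Berge Maximum Theorem.

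Our proof needs none of these results. It has two parts:
\begin{enumerate}
\item We reduce both underfitting and overfitting to a one-sided bound on the expected maximal gap between the expected and empirical risks. This reduction is the usual basic inequality for penalized estimators \citep[see][Ch.~6]{buhlmann}.
\item We prove that bound (Lemma \ref{lem}) directly, from the mean of the positive part of a normal variable, Fubini's theorem, and the Cauchy--Schwarz inequality.
\end{enumerate}

The bound in Lemma \ref{lem} is not new. Up to its constant, it follows by chaining \citep[Example 19.7 and Cor.~19.35]{vdv}. It also follows, with half our constant, by symmetrizing and then applying the vector-contraction inequality of \citet[Thm.~3]{maurer}, which builds on \citet[Thm.~4.12]{ledoux} and \cite{meir}. Maurer's argument is the closest to ours. We take from it the replacement of one summand at a time and the representation of a distance as a Gaussian expectation.

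The difference lies in the replacement step. \citet[Lemma 7]{maurer} requires the summand to carry a random sign, and compares the maximizers for the two signs. To reach that form from an empirical risk, one must first introduce an independent copy of the sample and prove a symmetrization inequality. We instead compare an arbitrary parameter with a maximizer of the remaining sum. This only requires the summand to have mean zero, so the second sample, the random signs, and the symmetrization inequality all disappear. Such leave-one-out maximizers are familiar from variance bounds for suprema \citep[Ch.~11]{boucheron}, although we have not seen them used for contraction. For the related problem of comparing scalar multipliers without symmetry, see \cite{khribch}.

Section \ref{sec:method} gives the setting and the statements, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the complete proof.

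\section{Method}\label{sec:method}
Section \ref{sec:panic} sets out the assumptions of \cite{zhangnguyen}, with their labels. Section \ref{sec:consistency} states their theorem and the single lemma that we need.

\subsection{PanIC}\label{sec:panic}
Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors on $(\Omega,\mathcal{F},\Prob)$, with values in a set $\mathbb{X}$. Fix $a<b$. Each $k\in[a,b]$ indexes a hypothesis
\[
\mathcal{H}_k=\{h(\cdot;\beta):\beta\in\T_k\},\qquad \T_k\subset\R^d .
\]
Writing $\ell(x;\beta)$ for the loss $\ell(h(x;\beta))$, the empirical and expected risks are
\[
R_n(\beta)=\frac1n\sum_{i=1}^n\ell(X_i;\beta),\qquad r(\beta)=\E\,\ell(X;\beta).
\]
The penalties $P_{k,n}$ are random variables, which may depend on the data in any way. With $m(k)=\min_{\beta\in\T_k}r(\beta)$, the optimal index and its PanIC estimator are
\[
k^*=\min\argmin_{k\in[a,b]}m(k),\qquad
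\hat K_n=\min\argmin_{k\in[a,b]}\Big\{\min_{\beta\in\T_k}R_n(\beta)+P_{k,n}\Big\}.
\]
The following conditions are imposed for every $k\in[a,b]$:
\begin{enumerate}
\item[A1:] On $\mathbb{X}\times\T_k$, the loss $\ell(x;\beta)$ is Borel measurable in $x$ and continuous in $\beta$.
\item[A2:] $\T_k$ is compact and contains a point $\tau_k$ with $\E\{\ell(X;\tau_k)^2\}<\infty$.
\item[A3:] For some measurable $\G_k\ge0$ with $\E\{\G_k(X)^2\}<\infty$, and for almost every $x$,
\[
|\ell(x;\beta)-\ell(x;\tau)|\le\G_k(x)\lVert\beta-\tau\rVert\qquad(\beta,\tau\in\T_k).
\]
\item[B1:] $P_{k,n}>0$ for all $n$, and $P_{k,n}\to0$ in probability.
\item[B2:] $\sqrt n\,(P_{l,n}-P_{k,n})\to\infty$ in probability, for every $l\in(k,b]$.
\end{enumerate}
We take the norm to be Euclidean, since another choice only rescales $\G_k$. It makes no difference whether the null set in A3 may depend on $(\beta,\tau)$, because by A1 it is enough to consider a countable dense set of pairs.

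\subsection{Consistency}\label{sec:consistency}
The parameter spaces are nested if $\T_k\subset\T_l$ whenever $k<l$. The correspondence $k\mapsto\T_k$ is continuous if it is both upper and lower hemicontinuous. We use only the upper property: an open set that contains $\T_k$ also contains $\T_l$ for all $l$ near $k$.

\begin{theorem}[\citealp{zhangnguyen}]\label{thm}
Suppose that $(\T_k)_{k\in[a,b]}$ is nested, that $k\mapsto\T_k$ is a continuous and compact-valued correspondence, and that A1--A3, B1, and B2 hold. Suppose also that $k\mapsto P_{k,n}$ is continuous and strictly increasing for each $n$. Then $k^*$ and $\hat K_n$ are well defined, and $\hat K_n\to k^*$ in probability.
\end{theorem}

From now on, write $\T=\T_b$, $\G=\G_b$, and $\rho=\max_{\beta\in\T}\lVert\beta\rVert$.

\begin{lemma}\label{lem}
If A1--A3 hold for $k=b$, then for every $n$,
\[
\E\max_{\beta\in\T}\{r(\beta)-R_n(\beta)\}\le\frac{c}{\sqrt n},
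\qquad\text{where } c=\rho\sqrt{8\pi d\,\E\{\G(X)^2\}} .
\]
\end{lemma}

\noindent\textit{Remark}:
\begin{itemize}
\item[i)] The proof of Theorem \ref{thm} applies unchanged if $\ell(X;\tau_b)$ is only integrable, the correspondence is only upper hemicontinuous, and the continuous penalty is only non-decreasing in $k$.
\item[ii)] The proof also bounds overfitting in finite samples. Take $P_{k,n}=\kappa k\sqrt{(\log n)/n}$ with $\kappa>0$, $a>0$, and $n\ge2$, which is the penalty shape simulated by \cite{zhangnguyen}. Inequality (\ref{eq:basic}) below and Lemma \ref{lem} give
\[
\E\max\{\hat K_n-k^*,0\}\le\frac{c}{\kappa\sqrt{\log n}} .
\]
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
The consistency of PanIC over a continuum of nested models follows from one deterministic inequality and one bound on an expectation. That bound comes from replacing the centered losses by linear functions, whose sum is controlled by its second moment. The argument does not identify the limit distribution of the minimum empirical risk, which consistency does not require. Nor does it address BIC-like penalties, which lie outside Theorem \ref{thm} and need further assumptions on the risk.

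\appendix
\section{Proofs}\label{sec:proofs}
By A2 and A3, $\max_{\beta\in\T}|\ell(X;\beta)|$ is almost surely at most the integrable variable $|\ell(X;\tau_b)|+2\rho\,\G(X)$, and $r$ is Lipschitz on $\T$ with constant $\E\,\G(X)$. In particular, all expectations below are finite. The extrema of random continuous functions over fixed compact sets are measurable, since they can be computed over countable dense subsets.

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
The graph $\Gamma=\{(k,\beta):k\in[a,b],\ \beta\in\T_k\}$ is closed. Indeed, if $\beta\notin\T_k$, then $\beta$ and $\T_k$ have disjoint open neighborhoods, and the second contains $\T_l$ for all $l$ near $k$. As $\Gamma\subset[a,b]\times\T$, it is compact. Each of the continuous functions $r(\beta)$ and $R_n(\beta)+P_{k,n}$ therefore has a minimizer on $\Gamma$ with least first coordinate. These are pairs $(k^*,\beta^*)$ and $(\hat K_n,\hat\beta_n)$, so both indices are well defined. Also, $\hat K_n$ is measurable, since $\hat K_n\le t$ exactly when restricting $\Gamma$ to $k\le t$ leaves the second minimum unchanged.

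We have $R_n(\hat\beta_n)+P_{\hat K_n,n}\le R_n(\beta^*)+P_{k^*,n}$, while $m(\hat K_n)\le r(\hat\beta_n)$ and $m(k^*)=r(\beta^*)$. Hence
\begin{equation}\label{eq:basic}
m(\hat K_n)-m(k^*)+P_{\hat K_n,n}-P_{k^*,n}\le D_n,
\end{equation}
where
\[
D_n=\max_{\beta\in\T}\{r(\beta)-R_n(\beta)\}-\{r(\beta^*)-R_n(\beta^*)\}\ge0 .
\]
The subtracted term has mean zero, so $\E D_n\le c/\sqrt n$ by Lemma \ref{lem}. By Markov's inequality, $\sqrt n\,D_n=O_{\Prob}(1)$.

Fix $\varepsilon>0$. If $k^*-\varepsilon\ge a$, then $m(k^*-\varepsilon)>m(k^*)$ by the definition of $k^*$. Since $m$ is non-increasing and the penalties are positive, (\ref{eq:basic}) and B1 give
\[
\Prob(\hat K_n\le k^*-\varepsilon)\le\Prob\big(m(k^*-\varepsilon)-m(k^*)\le D_n+P_{k^*,n}\big)\to0 .
\]
If $k^*+\varepsilon\le b$, then, since $m\ge m(k^*)$ and the penalties increase with $k$, (\ref{eq:basic}) and B2 give
\[
\Prob(\hat K_n\ge k^*+\varepsilon)\le\Prob\big(\sqrt n\,(P_{k^*+\varepsilon,n}-P_{k^*,n})\le\sqrt n\,D_n\big)\to0 .
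\]
If $k^*-\varepsilon<a$ or $k^*+\varepsilon>b$, the corresponding event is empty.
\end{proof}

\subsection{Proof of Lemma \ref{lem}}
\begin{proof}
Put $f(x;\beta)=r(\beta)-\ell(x;\beta)$ and $L(x)=\G(x)+\E\,\G(X)$. Then $\E f(X;\beta)=0$ for each $\beta\in\T$, and $f(x;\cdot)$ is $L(x)$-Lipschitz for almost every $x$. Let $V,V_1,\ldots,V_n$ be i.i.d.\ $N(0,2\pi I_d)$ vectors, independent of $X$ and the data. The positive part of a $N(0,\sigma^2)$ variable has mean $\sigma/\sqrt{2\pi}$, so for all $\beta,\tau\in\R^d$,
\[
\E\max\{V^\top\beta,V^\top\tau\}=\E\max\{V^\top(\beta-\tau),0\}=\lVert\beta-\tau\rVert .
\]

Let $g:\T\to\R$ be a non-random continuous function, and let $\tau$ maximize $g$. For almost every $x$ and all $\beta\in\T$, the Lipschitz property and then $g(\beta)\le g(\tau)$ give
\begin{align*}
g(\beta)+f(x;\beta)-f(x;\tau)
&\le g(\beta)+L(x)\,\E\max\{V^\top\beta,V^\top\tau\}\\
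&\le\E\max\{g(\beta)+L(x)V^\top\beta,\ g(\tau)+L(x)V^\top\tau\}\\
&\le\E\max_{\theta\in\T}\{g(\theta)+L(x)V^\top\theta\}.
\end{align*}
Maximize over $\beta$ and integrate over the law of $X$. Since $\E f(X;\tau)=0$, we obtain
\begin{equation}\label{eq:step}
\E\max_{\beta\in\T}\{g(\beta)+f(X;\beta)\}\le\E\max_{\beta\in\T}\{g(\beta)+L(X)V^\top\beta\}.
\end{equation}

For $0\le j\le n$, define
\[
M_j=\E\max_{\beta\in\T}\Big\{\sum_{i=1}^{j}f(X_i;\beta)+\sum_{i=j+1}^{n}L(X_i)V_i^\top\beta\Big\}.
\]
For $j\ge1$, the sums in $M_j$ and $M_{j-1}$ differ only in the $j$th term. Once $(X_i,V_i)_{i\ne j}$ is fixed, the other terms form a non-random continuous function $g$. Thus (\ref{eq:step}), independence, and Fubini's theorem give $M_j\le M_{j-1}$. By the Cauchy--Schwarz inequality,
\[
n\,\E\max_{\beta\in\T}\{r(\beta)-R_n(\beta)\}=M_n\le M_0
\le\rho\,\Big(\E\Big\lVert\sum_{i=1}^nL(X_i)V_i\Big\rVert^2\Big)^{1/2}.
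\]
The vectors $L(X_i)V_i$ are independent and centered, so the last expectation equals $2\pi dn\,\E\{L(X)^2\}$, which is at most $8\pi dn\,\E\{\G(X)^2\}$.
\end{proof}

\end{document}
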